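# An Efficient Region of Updates for Least Change Methods with Several Secant Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wolkowicz and Zhao determined the efficient (Pareto optimal) quasi-Newton updates for one secant equation. Their criteria are the distances from 1 of the sizing factor and of each eigenvalue of the scaled update. We treat the same criteria with any number $p$ of secant equations, for nondegenerate data with a symmetric positive definite curvature matrix.

Our main theorem concerns updates that have an ordered multiplier. These include the minimizers of smooth convex, or geodesically convex, trace measures of least change. For such updates a single trace inequality implies efficiency, and it is also necessary when the data are irreducible. Proper efficiency is decided in the same way. For $p=1$ we recover the whole Wolkowicz–Zhao region and correct their claim that all of it is properly efficient.

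Under simple spectrum and full rank assumptions, we also find all matrix Broyden parameters that are efficient, at fixed sizing, for all data with a given curvature matrix. Two scalars describe them, whatever $p$ is. For $p\ge3$, each fixed update strictly between block BFGS and block DFP is dominated for almost all data. We do not list every efficient update when $p\ge2$, and we prove that recognizing them is coNP-hard when $p$ is part of the input.

**Key words:** least change secant methods, block quasi-Newton updates, multicriteria efficiency, proper efficiency, eigenvalues, sizing.

## 1 Introduction

A quasi-Newton method for

$$(P)\qquad \min_{x\in\mathbb R^n}f(x)$$

repeatedly replaces a symmetric positive definite (spd) Hessian approximation $B_c$, with inverse $H_c$, by an update $B_+$. Multisecant and block methods require $B_+S=Y$, where $S$ and $Y$ are $n\times p$. The columns of $S$ are steps or sampling directions, and those of $Y$ are gradient differences or Hessian-vector products. To keep $B_+$ close to a sized matrix $tB_c$, with $t$ close to 1, one considers the multicriteria problem

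$$\begin{array}{ll}\displaystyle\min_{t,B_+}&\left\{\begin{array}{l}|\lambda_i(t^{-1}H_c^{1/2}B_+H_c^{1/2})-1|,\quad i=1,\dots,n,\\ |t-1|\end{array}\right.\\[2mm] \text{subject to}&B_+S=Y,\quad B_+=B_+^T,\quad t>0,\end{array}\tag{1.1}$$

where $\lambda_1\ge\dots\ge\lambda_n$ are the ordered eigenvalues.

For $p=1$ and $t=1$, Byrd [3] showed that the efficient updates are the Broyden class updates on one side of the symmetric rank one update. Wolkowicz and Zhao [19, Theorem 3.1] solved (1.1) for $p=1$ and obtained their self-scaling efficient region. They also assert that every point of it is properly efficient [19, Theorem 3.4].

Block forms of the classical updates go back to Schnabel [15]. The variational results on block updates that we know of each use a single measure. Examples are Frobenius norms [7, 9, 16] and Pavon's block version [14] of Fletcher's log-determinant characterization [6]. See [12] for block symmetric rank one methods, and [5, 10] for other measures when $p=1$. The related problem of completing a matrix with least spectral norm is treated in [2, 4]. We know of no earlier treatment of (1.1) with $p>1$. The argument in [19] uses explicit formulas for two eigenvalues as functions of $t$ and one Broyden parameter. In general there are $2p$ eigenvalues and $p(p+1)/2$ such parameters.

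Our main result, Theorem 3.1, extends the efficient region to all $p$ under the assumptions (1.2) below. To an update with an ordered multiplier we attach a number $\tau$. The update is efficient if $(t-1)\tau\ge0$, and properly efficient if $t=1$ or $(t-1)\tau>0$. For irreducible data both conditions are necessary.

For $p=1$ every efficient update has an ordered multiplier, so the theorem contains the nondegenerate case of [19, Theorem 3.1]. It also shows that [19, Theorem 3.4] fails on the curve of optimally conditioned updates whenever $t\ne1$. For general $p$ and irreducible data, it gives the exact efficient sizing intervals of block BFGS and block DFP.

Notation is fixed in the rest of this section. Section 2 holds $t$ fixed and classifies the efficient matrix parameters, which extends Byrd's theorem. Section 3 proves the main theorem, derives its closed form cases, and ends with the hardness result.

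### 1.1 Preliminaries

Put $a=Y^TH_cY$, $b=S^TY$ and $c=S^TB_cS$. We assume throughout that

$$B_c,\qquad b,\qquad a-bc^{-1}b\qquad\text{are spd.}\tag{1.2}$$

The condition on $b$ is needed for an spd update to exist. The last condition is nondegeneracy: it says that $[B_cS\ \ Y]$ has rank $2p$. For $p=1$ it reads $ac>b^2$. We do not revisit the case $ac=b^2$, where the Broyden class has only one member for each $t$.

Replacing $(S,Y)$ by $(Sc^{-1/2},Yc^{-1/2})$ leaves (1.1) unchanged, so we take $c=I$ unless $c$ is displayed. The data are *irreducible* if $a$ and $b$ then have no common invariant subspace other than $0$ and $\mathbb R^p$. This always holds for $p=1$, and it holds generically for every $p$. Define

$$V=Y-B_cSb,\qquad D=b/t-I,\qquad G=(a-b^2)/t^2,\qquad C=G^{1/2}.$$

The columns of $B_c^{1/2}S$ and of $H_c^{1/2}V(a-b^2)^{-1/2}$ are orthonormal bases of two orthogonal subspaces $\mathcal S$ and $\mathcal T$. These bases do not depend on $t$. The secant equations prescribe the scaled update $\hat B=t^{-1}H_c^{1/2}B_+H_c^{1/2}$ on $\mathcal S$, and $\hat B\mathcal S\subset\mathcal S+\mathcal T$.

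The *block Broyden class* consists of the feasible updates with $\hat B=I$ on $(\mathcal S+\mathcal T)^\perp$. Its members are

$$B_+(t,\Theta)=t(B_c-B_cSS^TB_c)+Yb^{-1}Y^T+V(t^{-1}\Theta-b^{-1})V^T,$$

where $\Theta$ is a symmetric $p\times p$ matrix. The restriction of $\hat B$ to $\mathcal S+\mathcal T$ is

$$M=I+N,\qquad N=\begin{pmatrix}D&C\\ C&C\Theta C\end{pmatrix}.\tag{1.3}$$

Let $\mu_1\ge\dots\ge\mu_{2p}$ be the eigenvalues of $M$. With $L=D\Theta-I$ we have $\det N=\det G\det L$. A symmetric $2p\times2p$ matrix is *free* if it vanishes outside the $(2,2)$ block. Adding a free matrix to $M$ preserves feasibility.

The scalar parameter $\phi$ of [19] corresponds to

$$\Theta=(I+D)^{-1}+(1-\phi)(I+D)^{-2},\qquad L=-(I+\phi D)(I+D)^{-2}.\tag{1.4}$$

Here $\phi=1$ is the block BFGS update of $tB_c$, and $\phi=0$ is the block DFP update.

We write $A\succ0$ and $A\succeq0$ for positive definite and semidefinite matrices. We use Cauchy interlacing, Weyl's inequalities and Fan's maximum principle [1], as well as additivity of inertia over Schur complements.

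## 2 Multicriteria Optimal Block Updates

A feasible point *dominates* another if it is no worse in any criterion and better in one. An undominated point is *efficient*. It is *properly efficient* [8] if, in addition, there is a constant $K$ such that, on passing to any feasible point, the largest gain is at most $K$ times the largest loss. An update is *efficient for fixed $t$* if no update with the same $t$ dominates it. At $t=1$ this is the same as efficiency.

Call a block Broyden update *balanced* if $\mu_p\ge1\ge\mu_{p+1}$. The ordered eigenvalues of $\hat B$ are then $\mu_1,\dots,\mu_p,1,\dots,1,\mu_{p+1},\dots,\mu_{2p}$.

**Lemma 2.1** *For every feasible update there is a balanced update, with the same $t$, that is no worse in any criterion. An update that is efficient for fixed $t$ is itself balanced.*

**Proof.** Let $A=\hat B-I$. Consider the symmetric matrices $A'$ that agree with $A$ on $\mathcal S$ and have $\lambda_i(A')$ between $0$ and $\lambda_i(A)$ for every $i$. They form a compact set. Choose a member $A'$ of least Frobenius norm.

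Let $\Pi$ be the orthogonal projection onto $\mathcal S+\mathcal T$. By interlacing, $\Pi A'\Pi$ belongs to the same set. Minimality gives $A'=\Pi A'\Pi$.

Next we use the perturbation idea of [19, Lemma 2.4]. If $A'$ had more than $p$ positive eigenvalues, its positive spectral subspace would contain a unit vector $u\perp\mathcal S$. For small $\epsilon>0$, the matrix $A'-\epsilon uu^T$ would belong to the set and have smaller norm. Negative eigenvalues are treated likewise. Thus $I+A'$ is balanced.

If the given update is efficient for fixed $t$, then $|\lambda_i(A')|=|\lambda_i(A)|$ for all $i$. So $A$ also has least norm, and the argument applies to $A$. $\square$

A *multiplier* of a block Broyden update is a symmetric $2p\times2p$ matrix $W\ne0$ such that

$$WM=MW,\qquad W_{22}=0.$$

Write $W_{21}=CE$. Symmetry of $(WN)_{22}=CEC$ makes $E$ symmetric. Comparing the off-diagonal blocks of $WN$ gives

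$$W_{11}=DE-EG\Theta,\tag{2.1}$$

so $E\ne0$. Symmetry of $W_{11}$ and of $(WN)_{11}=DED-EGL^T$ then gives

$$DE-ED=EG\Theta-\Theta GE,\tag{2.2}$$

$$EGL^T=LGE.\tag{2.3}$$

**Lemma 2.2**

1. *If an update is efficient for fixed $t$ and $N$ is nonsingular, then it has a multiplier with $WN\succeq0$.*
2. *If the data are irreducible and a multiplier $W$ is a nonsingular function of $M$, then every multiplier is a scalar multiple of $W$.*

**Proof.** For 1, let $\mathcal P$ be the orthogonal projection onto the space of symmetric matrices that commute with $N$. The eigenvalues of $N-s\Delta$ and $N-s\mathcal P\Delta$ differ by $O(s^2)$. Hence no free $\Delta$ satisfies $N\mathcal P\Delta\succ0$, since otherwise $N-s\Delta$ would dominate $N$ for small $s>0$. Within the commuting matrices, separate the subspace $\{\mathcal P\Delta:\Delta\text{ free}\}$ from the open convex cone $\{Z:NZ\succ0\}$. The separating matrix $W$ has $W_{22}=0$ and $WN\succeq0$.

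For 2, let $W'$ be a multiplier. It commutes with $W$, so $R=W'W^{-1}$ is symmetric and commutes with $N$. Since $W\mathcal T=\mathcal S$ and $W'\mathcal T\subset\mathcal S$, we have $R\mathcal S\subset\mathcal S$. Thus $R=\operatorname{diag}(R_1,R_2)$, with $R_1D=DR_1$ and $R_2C=CR_1$. It follows that $R_1G=CR_2C=GR_1$. By irreducibility $R_1$ is a multiple of $I$, and then $R_2=R_1$. $\square$

### 2.1 The Quadratic Efficient Class

For a real polynomial $q(x)=1+\gamma x+\delta x^2$ with $q(D)$ nonsingular, define

$$\Theta_q=(\gamma I+\delta D)q(D)^{-1},\qquad Q=q(D)+\delta G.\tag{2.4}$$

For this parameter, $L=-q(D)^{-1}$ and $Q=q(N)_{11}$. The choices $q=1+x$ and $q=(1+x)^2$ give block BFGS and block DFP.

**Theorem 2.3** *If $q(D)\succ0$ and $Q\succ0$, then $B_+(t,\Theta_q)$ is efficient for fixed $t$.*

The proof begins by identifying a multiplier.

**Lemma 2.4** *Let $\Theta=\Theta_q$. Then $q(N)$ is nonsingular if and only if $Q$ is. In that case $W=Nq(N)^{-1}$ is a nonsingular multiplier, with $E=Q^{-1}$. If $q(D)\succ0$ and $Q\succ0$, then $q(N)\succ0$ and the update is balanced. If moreover $q(-1)=0$, then $M\succ0$.*

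**Proof.** The matrix $N$ is nonsingular because $L$ is. From

$$N\begin{pmatrix}\Theta\\-C^{-1}\end{pmatrix}=\begin{pmatrix}L\\0\end{pmatrix}$$

we read off the first block column of $N^{-1}$. This gives

$$q(N)N^{-1}=N^{-1}+\gamma I+\delta N=\begin{pmatrix}0&QC^{-1}\\ C^{-1}Q&*\end{pmatrix},$$

and the first two assertions follow.

Suppose that $q(D),Q\succ0$. Replace $C$ by $sC$ in (1.3), for $0\le s\le1$. Since $q(D)+s^2\delta G\succ0$, the matrix $q(N)$ remains nonsingular. At $s=0$ it equals $\operatorname{diag}(q(D),I)$, so it is positive definite throughout.

A nonsingular $W$ with $W_{22}=0$ has $p$ eigenvalues of each sign. So does $N=Wq(N)$, and the update is balanced. Finally, the eigenvalues of $N$ exceed $-1$ at $s=0$, and they cannot cross a root of $q$. $\square$

**Proof of Theorem 2.3.** Suppose that the update is dominated at the same $t$. By Lemma 2.1 it is dominated by a balanced $N_1=N+\operatorname{diag}(0,X)$, with $X\ne0$. Each $\lambda_i(N_1)$ lies between $0$ and $\lambda_i(N)$. Put

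$$N_s=N+\operatorname{diag}(0,sX),\qquad T=I+\delta Cq(D)^{-1}C.$$

The symmetric matrix $T$ is similar to $q(D)^{-1}Q$, so $T\succ0$. If $q(z)=0$, then $(D-zI)^{-1}=\Theta_q+\delta zq(D)^{-1}$. Therefore the Schur complement of $D-zI$ in $N_s-zI$ is

$$sX-zT.\tag{2.5}$$

Let $z<0$ be a real root. By (2.5), $N$ has exactly as many eigenvalues in $(-\infty,z]$ as $D$ has. The matrix $N_1$ has no more than $N$, so $X-zT\succ0$. Hence (2.5) is positive definite for $0\le s\le1$. In the same way it is negative definite for a root $z>0$.

Thus no eigenvalue of $N_s$ meets a root of $q$, and $q(N_s)\succ0$. Also $q(s\eta_j)>0$, where $\eta_1,\dots,\eta_p$ are the eigenvalues of $T^{-1}X$. These eigenvalues are real and not all zero.

Let $\chi$ be a primitive of $x/q(x)$ on $\{q>0\}$. Then

$$\frac d{ds}\operatorname{tr}\chi(N_s)=\operatorname{tr}\big[(N_sq(N_s)^{-1})_{22}X\big]=\sum_{j=1}^p\frac{s\eta_j^2}{q(s\eta_j)}.$$

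When $q$ has two distinct, possibly complex, roots, the second equality follows from partial fractions, (2.5), and

$$\operatorname{tr}[(sX-zT)^{-1}X]=\sum_j\frac{\eta_j}{s\eta_j-z}.$$

The other cases follow by continuity in $(\gamma,\delta)$.

Consequently $\operatorname{tr}\chi(N_1)>\operatorname{tr}\chi(N)$. But $\lambda_i(N_1)$ and $\lambda_i(N)$ lie in the same component of $\{q>0\}$, where $\chi'(x)$ has the sign of $x$. So $\chi(\lambda_i(N_1))\le\chi(\lambda_i(N))$ for every $i$, a contradiction. $\square$

### 2.2 Classification of the Efficient Parameters

Byrd's set of efficient parameters depends on $b$ and $c$, but not on $a$. We now find the matrix parameters with the same property. When $B_c,S,b,t$ are fixed and $Y$ varies, $G$ ranges over all spd matrices.

**Theorem 2.5** *Fix $b$ and $t$ so that $D$ has $p$ distinct nonzero eigenvalues. Fix $\Theta$ with $L$ nonsingular, that is, with $B_+-tB_c$ of rank $2p$.*

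1. *The update $B_+(t,\Theta)$ is efficient for fixed $t$ for every $G\succ0$ if and only if $\Theta=\Theta_q$ for some $q$ with $\delta\ge0$ and $q(D)\succ0$.*
2. *Suppose that $p\ge3$ and that $\Theta$ is not of the form (2.4). Then the update is dominated, at the same $t$, for every $G\succ0$ outside a proper algebraic set.*

**Proof.** We may take $D=\operatorname{diag}(d_i)$. We first describe a limit used in both parts.

Fix $G_0=(g_{ij})$, and suppose that (2.2)–(2.3) have a nonzero symmetric solution $E$ for each $G=\epsilon G_0$, $\epsilon>0$. Normalize these solutions and take a convergent sequence as $\epsilon\to0$. By (2.2), the limit is a nonzero diagonal matrix $\operatorname{diag}(e_i)$. By (2.3),

$$e_iJ_{ji}=e_jJ_{ij},\qquad J=LG_0.\tag{2.6}$$

Each $J_{ij}$ is a nonzero linear form in $G_0$, because $L$ has no zero row.

*Part 2.* The symmetric $G$ for which (2.2)–(2.3) have a nonzero symmetric solution form an algebraic set. By Lemma 2.2, the update is dominated outside this set. We assume that the set is the whole space and deduce (2.4).

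If all $J_{ij}$ with $i\ne j$ are nonzero, then all $e_i$ are nonzero by (2.6). Hence, for distinct $i,j,k$, we have the polynomial identity

$$J_{ij}J_{jk}J_{ki}=J_{ji}J_{kj}J_{ik}.$$

By unique factorization, $J_{ij}$ is proportional to a factor on the right. Write $J_{ij}=r_i^TG_0u_j$, where $r_i^T$ is a row of $L$ and $u_j$ is a coordinate vector. A nonzero form $x^TG_0y$ determines the unordered pair of lines spanned by $x$ and $y$. The rows of $L$ are independent, so the factor must be $J_{ji}$, and $r_i$ is parallel to $u_i$. Thus $L=\operatorname{diag}(l_i)$ and $\Theta=D^{-1}(I+L)=\operatorname{diag}(\theta_i)$.

Take $G_0$ with nonzero off-diagonal entries. By (2.6), we can rescale the sequence so that $E\to L$. Put

$$\Gamma_i=\theta_i/l_i,\qquad \Omega_{ij}=\frac{\Gamma_i-\Gamma_j}{d_i-d_j}.$$

Equation (2.2) gives $E_{ij}/\epsilon\to-g_{ij}l_il_j\Omega_{ij}$ for $i\ne j$. The $(i,j)$ entry of (2.3) reads

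$$\frac{E_{ii}}{l_i}-\frac{E_{jj}}{l_j}+\frac1{g_{ij}}\Big(\sum_{m\ne i}\frac{E_{im}g_{mj}}{l_i}-\sum_{m\ne j}\frac{g_{im}E_{mj}}{l_j}\Big)=0.$$

Add these equations over the cycle $(i,j),(j,k),(k,i)$. The diagonal entries of $E$ cancel. Dividing by $\epsilon$ and passing to the limit, we get

$$\sum_{\rm cycle}\frac1{g_{ij}}\Big(\sum_{m\ne j}g_{im}g_{mj}l_m\Omega_{mj}-\sum_{m\ne i}g_{im}g_{mj}l_m\Omega_{im}\Big)=0.$$

The entry $g_{ii}$ is arbitrary, and its coefficient is $l_i(\Omega_{ij}-\Omega_{ik})$. So the points $(d_i,\Gamma_i)$ are collinear, say $\Gamma_i=-\gamma-\delta d_i$. Then $q(d_i)=1-d_i\Gamma_i=-1/l_i$, and $\Theta=\Theta_q$.

*Part 1.* Sufficiency is Theorem 2.3. For necessity, Lemma 2.1 shows that $N$ has $p$ eigenvalues of each sign. Hence $(-1)^p\det L>0$. For $p=1$, choose a linear $q$ with $q(d_1)=-1/L>0$, and we are done.

Let $p=2$. Lemma 2.2 supplies multipliers with $CEC=(WN)_{22}\succeq0$. So $e_1,e_2\ge0$ in (2.6), and

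$$J_{12}J_{21}=(L_{11}g_{12}+L_{12}g_{22})(L_{21}g_{11}+L_{22}g_{12})\ge0\quad\text{for all }G_0\succ0.$$

If $L_{11}=L_{22}=0$, this contradicts $\det L>0$. Suppose, say, that $L_{11}\ne0$. Then $J_{12}$ changes sign inside the spd cone, so $J_{21}$ must be proportional to it. This forces $L_{12}=L_{21}=0$. Interpolating $q(0)=1$ and $q(d_i)=-1/L_{ii}$ gives $\Theta=\Theta_q$. For $p\ge3$, the same conclusion follows from Part 2.

It remains to find the signs when $p\ge2$. The $G$ for which the data are irreducible and $Q$ is nonsingular are dense. For such $G$, Lemmas 2.2 and 2.4 show that $N^2q(N)^{-1}$ is definite, and hence so is $q(N)$. As $G\to0$ we have $q(N)\to\operatorname{diag}(q(D),I)$, so $q(D)\succ0$. If $\delta<0$, we could choose such a $G$ with $Q=q(N)_{11}$ indefinite. Thus $\delta\ge0$. $\square$

The convex class, which is efficient for $p=1$ and $t=1$, loses this property when there are three or more secant equations.

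**Corollary 2.6** *Let $p\ge3$, let $b,t$ be as in Theorem 2.5, and fix $0<\phi<1$. Then the update (1.4) is dominated for every $G\succ0$ outside a proper algebraic set.*

**Proof.** The matrix $L$ in (1.4) is nonsingular. If $\Theta=\Theta_q$, then $(1+\phi x)q(x)-(1+x)^2$ vanishes at $0,d_1,\dots,d_p$. Its degree is at most three, so it vanishes identically. This is false at $x=-1/\phi$. Now apply Part 2 of Theorem 2.5. $\square$

## 3 Self-Scaling Efficient Region for Several Secant Equations

We now let $t$ vary. Let $x_1,\dots,x_{2p}$ be orthonormal eigenvectors of a balanced $M$, corresponding to $\mu_1,\dots,\mu_{2p}$. A multiplier $W=\sum_iw_ix_ix_i^T$ is *ordered* if it is a function of $M$, if $w_i>0$ for $i\le p$ and $w_i<0$ for $i>p$, and if one of the following holds:

- **(A)** $w_1\ge\dots\ge w_{2p}$;
- **(B)** $M\succ0$ and $\mu_1w_1\ge\dots\ge\mu_{2p}w_{2p}$.

Set $\tau=\operatorname{tr}WM$. By (2.1),

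$$\tau=\operatorname{tr}E\big[D(I+D)+2G-G\Theta(I+D)\big].\tag{3.1}$$

**Theorem 3.1** *Let $p\ge1$, assume (1.2), and let $B_+(t,\Theta)$ be a balanced update with an ordered multiplier.*

1. *If $(t-1)\tau\ge0$, the update is efficient for (1.1).*
2. *If $t=1$ or $(t-1)\tau>0$, it is properly efficient for (1.1).*
3. *If the data are irreducible, the converses of 1 and 2 hold.*

The proof rests on an inequality that compares updates with different sizing factors. In case (A) put $\ell(x)=x-1$ and $\omega_i=w_i$. In case (B) put $\ell(x)=\log x$ and $\omega_i=\mu_iw_i$. Case (A) uses Fan's trace inequality, as is usual for convex spectral functions [11]. Case (B) is its counterpart for geodesic convexity; cf. [18].

**Lemma 3.2** *Let $(t',M')$ be any block Broyden update, with eigenvalues $\mu_i'$ and with $M'\succ0$ in case (B). Then*

$$\tau\,\ell(t/t')\le\sum_{i=1}^{2p}\omega_i\big(\ell(\mu_i')-\ell(\mu_i)\big).\tag{3.2}$$

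*If equality holds and $\mu_i'=\mu_i$ for all $i$, then $t'=t$.*

**Proof.** We have $M'=(t/t')M+\Delta$ with $\Delta$ free. In case (A), put $\xi_i=x_i^TM'x_i-\mu_i$. In case (B), put $\xi_i=x_i^T(\log Z)x_i$, where $Z=M^{-1/2}M'M^{-1/2}$. In both cases

$$\sum_i\omega_i\xi_i=\tau\,\ell(t/t').\tag{3.3}$$

In case (A) this follows from $\operatorname{tr}W\Delta=0$. In case (B), $\log Z=\log(t/t')I+K$, where the symmetric matrix $K$ has range in $M^{-1/2}\mathcal T$. Thus $M^{1/2}KM^{1/2}$ is free and $\operatorname{tr}MWK=0$, which gives (3.3).

Let $X_k=[x_1\ \cdots\ x_k]$. Interlacing gives $\lambda_i(X_k^TM'X_k)\le\mu_i'$ for $i\le k$. It follows that

$$\sum_{i\le k}\xi_i\le\sum_{i\le k}\big(\ell(\mu_i')-\ell(\mu_i)\big),\tag{3.4}$$

with equality for $k=2p$. In case (B) we have also used

$$\operatorname{tr}X_k^T(\log Z)X_k\le\log\det X_k^TZX_k=\log\det X_k^TM'X_k-\sum_{i\le k}\log\mu_i .$$

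This is Jensen's inequality, applied in an orthonormal basis that diagonalizes $X_k^TZX_k$. The $\omega_i$ are nonincreasing, so (3.3), (3.4) and summation by parts prove (3.2).

Since $\omega_p>\omega_{p+1}$, equality in (3.2) forces equality in (3.4) for $k=p$. Then $X_p^TM'X_p$ has eigenvalues $\mu_1',\dots,\mu_p'$. So the range $\mathcal E$ of $X_p$ attains Fan's maximum and is invariant under $M'$. It is therefore invariant under $\Delta$.

The form $W$ is positive definite on $\mathcal E$ and zero on $\mathcal T$. Hence $\Delta\mathcal E\subset\mathcal E\cap\mathcal T=0$, and $M'=(t/t')M$ on $\mathcal E$. Thus $\mu_1'=(t/t')\mu_1$, with $\mu_1\ge1$. This proves the last assertion. $\square$

**Proof of Theorem 3.1.** By Lemma 2.1, in Parts 1 and 2 it suffices to compare with balanced updates $(t',M')$. Define the gains

$$g_0=|t-1|-|t'-1|,\qquad g_i=|\mu_i-1|-|\mu_i'-1|.$$

Then $g_i=\mu_i-\mu_i'$ for $1\le i\le p$, and $g_i=\mu_i'-\mu_i$ for $i>p$. For $t\ne1$ we also have

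$$d:=\operatorname{sign}(t-1)(t-t')\ge g_0.$$

Write (3.2) as

$$\sum_{i=0}^{2p}h_i\le0,\qquad h_0=\tau\,\ell(t/t'),\quad h_i=\omega_i\big(\ell(\mu_i)-\ell(\mu_i')\big).\tag{3.5}$$

*Part 1.* Suppose that all gains are nonnegative. In case (B) this implies $M'\succ0$, so (3.5) applies. For $i\ge1$, $h_i$ has the sign of $g_i$. If $t=1$, then $t'=1$ and $h_0=0$. Otherwise $d\ge0$, and $(t-1)\tau\ge0$ gives $h_0\ge0$.

Hence every $h_i$ is zero. So $\mu_i'=\mu_i$ for all $i$, and Lemma 3.2 gives $t'=t$. No gain is positive.

*Part 2.* Let $\epsilon=\max(0,-g_0,\dots,-g_{2p})$ be the largest loss. Fix $0<\epsilon_0<t$, with $\epsilon_0<\mu_{2p}$ in case (B). The gains are bounded above, so only $\epsilon\le\epsilon_0$ needs attention.

All $\mu_i'$ then lie in $[\mu_{2p}-\epsilon_0,\mu_1+\epsilon_0]$. By the mean value theorem there are $k_1,k_2>0$, independent of $(t',M')$, such that for $i\ge1$

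$$h_i\ge k_1\max(g_i,0)-k_2\epsilon.\tag{3.6}$$

After adjusting the constants, (3.6) also holds for $i=0$. If $t=1$, this follows from $g_0\le0$ and $|t'-1|\le\epsilon$. If $t\ne1$, then $h_0$ equals $d|\tau|t/u^2$ in case (A) and $d|\tau|/u$ in case (B), for some $u$ between $t$ and $t'$. The factor multiplying $d$ has a positive lower bound, because $\tau\ne0$ and $t'\le1+|t-1|+\epsilon_0$. When $d<0$ it also has an upper bound, because then $|t'-t|\le\epsilon\le\epsilon_0$.

Summing (3.6) and using (3.5), we find that every gain is at most $(2p+1)k_2\epsilon/k_1$.

*Part 3.* Let $t\ne1$. For skew-symmetric $\Omega$, free $\Delta$ and real $\kappa$, define the symmetric matrix

$$F(\Omega,\Delta,\kappa)=I+(1-\kappa)e^{\Omega}Ne^{-\Omega}+\Delta .$$

Then $F(0)=M$, and the derivative at $0$ is $\Omega N-N\Omega+\Delta-\kappa N$.

A symmetric matrix orthogonal to the range of this derivative commutes with $N$, has zero $(2,2)$ block, and is orthogonal to $N$. By Lemma 2.2 it is a multiple of $W$. Since $\operatorname{tr}WN=\sum_iw_i(\mu_i-1)>0$, it is zero. So the derivative is onto.

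The implicit function theorem now gives a smooth curve through $0$ on which $F=(1+s)M$. Differentiating and pairing with $W$ gives

$$\kappa(s)=-\frac{\tau s}{\operatorname{tr}WN}+O(s^2).$$

The matrix $(1+s)M-\Delta(s)$ is a feasible scaled update for the sizing factor $t/(1+s)$. Its eigenvalues are exactly $1+(1-\kappa(s))(\mu_i-1)$.

Take $s$ small and of the sign of $t-1$. The criterion $|t-1|$ then improves to first order in $s$. If $(t-1)\tau<0$, then $\kappa(s)>0$, and the given update is dominated. If $\tau=0$, all losses are $O(s^2)$, and the given update is not properly efficient. $\square$

### 3.1 Updates in the Region

The theorem applies to the updates obtained from the following measures of least change.

**Corollary 3.3** *Let $\psi$ be continuously differentiable on an open interval containing 1, with $\psi'(x)$ of the same sign as $x-1$. Suppose either that $\psi'$ is nondecreasing, or that the interval lies in $(0,\infty)$ and $x\psi'(x)$ is nondecreasing. If $B_+$ minimizes $\operatorname{tr}\psi(\hat B)$ among the feasible updates with a given $t$, then $\psi'(M)$ is an ordered multiplier. Thus Theorem 3.1 applies with $\tau=\sum_i\mu_i\psi'(\mu_i)$.*

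**Proof.** The matrix $A'$ in the proof of Lemma 2.1 lowers the measure unless it has the same spectrum as $A$. So that proof shows that the update is balanced. Stationarity gives $W_{22}=0$ for $W=\psi'(M)$.

If $W$ were singular, then $W_{12}$ would be singular, and $Wv=0$ for some nonzero $v\in\mathcal T$. Since $\ker W=\ker N$, this contradicts the nonsingularity of $C$. Hence no $\mu_i$ equals 1, and the sign and order conditions follow. $\square$

The next corollary gives members of the region in closed form. Its second family joins block BFGS to block DFP and can replace the convex class, in view of Corollary 2.6. It is a block form of Shanno's parametrization [17], with the roles of $S$ and $Y$ exchanged.

**Corollary 3.4** *Suppose either that $\delta\le0$ and $Q\succ0$, or that $q(x)=(1+x)(1+\beta x)$ with $0\le\beta\le1$. Then Theorem 3.1 applies to $B_+(t,\Theta_q)$, with $\tau$ given by (3.1) and $E=Q^{-1}$.*

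*In particular, for irreducible data, the block BFGS and block DFP updates of $tB_c$ are efficient exactly when $t$ lies in the closed interval between 1 and, respectively,*

$$t_{\rm BFGS}=\frac{\operatorname{tr}(b^{-1}a)}p,\qquad t_{\rm DFP}=\frac p{\operatorname{tr}(b^{-1}c)}.$$

*Within these intervals, proper efficiency fails exactly at an endpoint different from 1.*

**Proof.** In both cases $q(D),Q\succ0$, so Lemma 2.4 applies. In the first case, $\{q>0\}$ is an interval on which $(x/q)'=(1-\delta x^2)/q^2>0$. This gives (A). In the second case $M\succ0$, and $(1+x)x/q(x)=x/(1+\beta x)$ increases for $x>-1$. This gives (B).

For $\beta=0$, formula (3.1) gives $\tau=\operatorname{tr}(b^{-1}a)/t-p$. For $\beta=1$, the bracket in (3.1) equals $QD(I+D)^{-1}$, so $\tau=p-t\operatorname{tr}(b^{-1}c)$. $\square$

For one secant equation the region is the entire efficient set.

**Corollary 3.5** *Let $p=1$ and $ac>b^2$, and put*

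$$\phi_C(t)=\frac{ac}{ac-b^2}\,\frac{t-b/c}{t}.$$

*The efficient updates for (1.1) are the updates (1.4) with*

$$\phi\,(t-b/c)\le t,\qquad (t-1)\big(\phi-\phi_C(t)\big)\ge0.\tag{3.7}$$

*Such an update fails to be properly efficient if and only if $t\ne1$ and $\phi=\phi_C(t)$.*

**Proof.** Every scalar $\Theta$ has the form (1.4). By Lemma 2.1, only balanced updates need be considered. Balance means $\det N\le0$, which is the first inequality in (3.7).

Since $C\ne0$, we have $\mu_1>M_{22}>\mu_2$. So $W=M-M_{22}I$ is an ordered multiplier, with $E=1$. Formula (3.1) becomes

$$\tau=\frac G{1+D}\big(\phi-\phi_C(t)\big).$$

The data are irreducible, so Theorem 3.1 gives both assertions. $\square$

The set (3.7) is the region of [19, Theorem 3.1]; the bounds on $t$ stated there follow from the two inequalities. The last assertion of Corollary 3.5 corrects [19, Theorem 3.4].

The failure can be checked directly. Take $B_c=I$, $S=(1,0)^T$, $Y=(2,1)^T$ and $r=1/t$. The feasible scaled updates

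$$\begin{pmatrix}2r&r\\ r&\frac52-2r\end{pmatrix}\qquad\text{have eigenvalues}\qquad \tfrac54\pm\sqrt{\tfrac5{16}+5\big(r-\tfrac12\big)^2}.$$

At $r=\frac12$ this is the sized DFP update. Increasing $r$ gives a first order gain in $|t-1|$ for second order losses in the eigenvalues.

### 3.2 Complexity of the Entire Efficient Set

Unless P = NP, the test (3.7) has no polynomial time counterpart that covers all updates and all $p$. Our reduction uses the known difficulty of minimizing a positive definite quadratic form subject to $x_j^2\ge1$; see [13].

**Theorem 3.6** *Given rational data satisfying (1.2) and a rational spd feasible $B_+$, it is coNP-hard to decide whether $(1,B_+)$ is efficient for (1.1). Here $p$ is part of the input.*

**Proof.** Take a SUBSET SUM instance with integers $u_1,\dots,u_{p-2}$ and target $v$. Put

$$h=\Big(3u_1,\dots,3u_{p-2},\ 1-3v,\ 1+3v-3\sum_iu_i\Big)^T.$$

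Then $h^T\mathbf 1=2$, where $\mathbf 1$ is the vector of ones, and $h^T\sigma$ is even for every $\sigma\in\{\pm1\}^p$. A set of entries of $h$ with sum 1 must contain exactly one of the last two, as is seen modulo 3. Hence the instance is solvable if and only if $h^T\sigma=0$ for some $\sigma$.

Define

$$m=\|h\|_1^2,\qquad P=(m+1)I+hh^T,\qquad \rho(x)=x^TPx,\qquad \nu=p+\rho(\mathbf 1),$$

$$\eta=\frac1{4p(m+1)},\qquad R=\nu(1+1/\eta),\qquad \Lambda=\operatorname{diag}(R,2R,\dots,pR).$$

We do not normalize $c$ in this proof. Let $n=2p$, $B_c=\operatorname{diag}(I,P^{-1})$, $S=[I\ \ {-I}]^T$ and

$$B(Z)=B_c+\frac1{2\nu}\begin{pmatrix}\Lambda+Z&Z\\ Z&Z\end{pmatrix},\qquad Y=B(0)S.$$

These data have polynomial size and satisfy (1.2). The feasible updates are the $B(Z)$ with $Z$ symmetric. We test $B(-\mathbf 1\mathbf 1^T)$. It is spd, since its scaled eigenvalues are at least $\frac12$.

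A dominating point must have $t=1$. For $t=1$, the matrix $A(Z)=2\nu(\hat B-I)$ is congruent to $\operatorname{diag}(\Lambda,Z)$. A dominating update must keep $\lambda_{p+1}(A(Z))=\dots=\lambda_{2p-1}(A(Z))=0$. So it has $Z=-xx^T$ for some $x$.

Apart from these $p-1$ zeros, $A(-xx^T)$ has eigenvalues $\alpha_0(x)\le0<\alpha_1(x)\le\dots\le\alpha_p(x)$. Its characteristic polynomial is $(-\lambda)^p\prod_j(jR-\lambda)\,\varphi_x(\lambda)$, where

$$\varphi_x(\lambda)=1-\sum_{j=1}^p\frac{x_j^2}{jR-\lambda}+\frac{\rho(x)}\lambda .$$

In particular,

$$\prod_{j=0}^p|\alpha_j(x)|=\rho(x)\det\Lambda.\tag{3.8}$$

For $(j-1)R<\lambda<jR$, the inertia formula for a rank one perturbation shows that $\alpha_j(x)\le\lambda$ if and only if $\varphi_x(\lambda)\le0$. Write $\alpha_j=\alpha_j(\mathbf 1)$. These numbers are the zeros of $\varphi_{\mathbf 1}$. By Weyl's inequalities, $0<jR-\alpha_j\le\nu$ for $j\ge1$.

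Suppose that $h^T\sigma=0$. Then $\varphi_\sigma=\varphi_{\mathbf 1}-4/\lambda$. Both functions decrease on each interval of their domain, so every zero moves toward $0$. The tested update is dominated.

Suppose instead that $(h^T\sigma)^2\ge4$ for all $\sigma$. Let $x$ be no worse than $\mathbf 1$ in any criterion, and put

$$e_0=\rho(\mathbf 1)-\rho(x),\qquad e_j=x_j^2-1,\qquad \Sigma=\sum_{j=0}^p|e_j|.$$

By (3.8), $e_0\ge0$. For $j\ge1$,

$$0\ge\varphi_x(\alpha_j)=-\sum_{i=1}^p\frac{e_i}{iR-\alpha_j}-\frac{e_0}{\alpha_j}.$$

All denominators other than $jR-\alpha_j$ have absolute value at least $R-\nu=\nu/\eta$. Hence $e_j\ge-\eta\Sigma$.

Choose $\sigma$ with $x_j=\sigma_j|x_j|$. Since $|x_ix_j|$ lies between $x_i^2$ and $x_j^2$, we have $|x_ix_j-\sigma_i\sigma_j|\le\max(|e_i|,|e_j|)$. So $(h^Tx)^2\ge4-m\sum_{j\ge1}|e_j|$, and

$$-e_0=(m+1)\sum_{j\ge1}e_j+(h^Tx)^2-4\ \ge\ \sum_{j\ge1}|e_j|-2p\eta(m+1)\Sigma .$$

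This says that $\Sigma\le\Sigma/2$. Thus $\Sigma=0$, $\varphi_x=\varphi_{\mathbf 1}$, and no criterion improves. The tested update is therefore efficient exactly when the instance is unsolvable. $\square$

## 4 Conclusion

The self-scaling efficient region extends to any number of secant equations satisfying (1.2). Among updates with an ordered multiplier, and for irreducible data, efficiency is equivalent to $(t-1)\tau\ge0$. The boundary $\tau=0$ generalizes the efficient curve of Wolkowicz and Zhao. Its points with $t\ne1$ are efficient but not properly efficient. At such a point the sizing factor can be moved toward 1 at only a second order cost in the eigenvalues.

For three or more secant equations, a fixed proper convex combination of block BFGS and block DFP is almost always dominated. The updates with $q(x)=(1+x)(1+\beta x)$, $0\le\beta\le1$, join the same two endpoints. They are positive definite and efficient for fixed $t$ for all data satisfying (1.2).

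These results concern a single update, and we make no claim about convergence of the resulting methods. Theorem 3.6 leaves open an explicit description of the entire efficient set for a fixed small $p$, such as $p=2$.
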